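\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}

\begin{document}
\title{Exact minimax delay times of a sequential rank test for small smooth changes at early and late change points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

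\begin{center}
\begin{minipage}{0.85\textwidth}
\begin{center}\textbf{Abstract}\end{center}
The delay of a sequential change point test based on $U$-statistics depends on its kernel. This raises the question which kernel is best, and whether any other procedure is faster. We answer it, including the constant, for small smooth changes in independent real observations with unknown continuous distribution. Let $\alpha$ bound the false alarm probability, let the change occur at a time of order $K$, let $\ell$ be the permitted delay and put $L=\log((1+K/\ell)/\alpha)$. Describe the change by the cosine coefficients $\theta_j$ of its relative density. The smallest size that is uniformly detectable in a smoothness class is asymptotically the largest norm of a member with $\frac12\sum_j(\ell\theta_j^2-\log(1+\ell\theta_j^2))\le L$. This holds for every class that is monotone in the tails of $\theta$ and lies in a Sobolev ball of order above $1/2$, provided that $\ell$ is small compared to the number of observations before the change and $\log\log\ell\ll L\ll\ell$. One distribution-free procedure attains the bound for all such classes at once. No procedure improves on it for more than a vanishing fraction of the change points in $[K,2K]$. Such simultaneous optimality is impossible if $L\to\infty$ and $L=O(\log\log\ell)$. For Sobolev and analytic classes we obtain the minimax delay explicitly.
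\end{minipage}
\end{center}

\section{Introduction}
Sequential detection of a change goes back to \cite{Page}. In the framework of \cite{Chu} and \cite{Hor}, monitoring starts after $m$ historic observations without a change, and the probability of ever raising a false alarm is controlled. Kirch and Stoehr \cite{KS1} introduced procedures based on two-sample $U$-statistics in this framework, among them a sequential Wilcoxon test. Limit distributions of delay times were found for early changes in \cite{AH,Fremdt}. In \cite{KS2}, the starting point of this paper, they are derived for early and late changes and are used to compare the Wilcoxon kernel with the difference-of-means kernel.

A comparison of two kernels leaves open how short the delay can be. A non-degenerate kernel reacts to a single linear functional of the change. Degenerate kernels react to general changes, and their delay times are studied in \cite{BHT} for a fixed kernel. For mean changes, delays of the optimal logarithmic order are obtained in \cite{Yu} and \cite{TWIN}, and the latter paper also monitors distribution functions. Bhattacharyya and Ramdas \cite{BR} give a distribution-free procedure whose delay is asymptotically the logarithm of the change time divided by the Kullback--Leibler divergence, and they show that this is optimal. Their result concerns a fixed pair of distributions, for which the time needed to learn the shape of the change is negligible. For small changes, which are also admitted in \cite{KS2}, this time can be the main part of the delay. To the best of our knowledge, the exact minimax delay over a nonparametric class of small changes has not been determined.

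We consider independent real random variables $X_1,X_2,\ldots$. Up to time $m+k^*$ they have an unknown continuous distribution function $F$. Afterwards they have a distribution $G$ with
\begin{equation}\label{model}
\frac{dG}{dF}=1+g_\theta\circ F,\qquad g_\theta=\sum_{j\ge1}\theta_j\phi_j,\qquad \phi_j(u)=\sqrt2\cos(\pi ju).
\end{equation}
A square summable $\theta$ with $1+g_\theta\ge0$ is called a \textbf{change}, and its Euclidean norm $\|\theta\|$ is its \textbf{size}. Every $G$ at finite $\chi^2$-distance from $F$ has this form, and the distance is $\|\theta\|^2$.

Our monitoring statistic at time $m+k$ is built as follows. Put $N=\lfloor(m+k)/2\rfloor$, choose $p\in(0,1/2]$ and draw a binomial$(N,p)$ variable $W$ independently of the data. Pool the latest $W$ observations with the earliest $N-W$ ones. Let $U_1,\ldots,U_W$ be the values $(\text{rank}-1/2)/N$ of the latest observations in the pooled sample. A \textbf{profile} is a nonzero, finitely supported sequence $v=(v_j)_{j\geq 1}$ of nonnegative numbers. With $n=Np(1-p)$ define
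\begin{equation}\label{stat}
\Gamma=\frac1n\sum_{i,i'=1}^{W}Q_v(U_i,U_{i'}),\qquad
Q_v(x,y)=\sum_j\lambda_j\phi_j(x)\phi_j(y),\qquad \lambda_j=\frac{v_j}{1+v_j}.
\end{equation}
This is a degenerate $U$-statistic of ranks with the diagonal retained. It is a weighted smooth rank statistic, compare \cite{JL}. We show that a single scan over such statistics is asymptotically minimax among all procedures, simultaneously for all smoothness classes and change times admitted by Assumptions~\ref{ass.class} and~\ref{ass.time} below.

The closest results concern tests with a fixed sample size. Ermakov \cite{E90} found the exact minimax constant for detecting a signal from an ellipsoid in Gaussian white noise, and he treats small error probabilities in \cite{E08}. See \cite{IS} for the general theory. His constant reappears here as one end of the formula for Sobolev classes. Spokoiny \cite{Spok} discovered that adaptation to unknown smoothness costs an iterated logarithm, and sharp adaptation over Sobolev scales is studied in \cite{IS,JN}. Our proofs also use Gaussian priors as in \cite{Pinsker}, the approximation of monotone weights by step functions as in \cite{CT}, the method of mixtures \cite{Robbins} and the change of measure on short windows from \cite{Lai}.

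Section~\ref{sec.thr} specifies the procedure. Section~\ref{sec.main} states the main theorems, Section~\ref{sec.cons} turns them into explicit delay times and Section~\ref{sec.ideas} explains the formula. Section~\ref{sec.wil} gives a comparison with the Wilcoxon procedure. Conclusions follow in Section~\ref{sec.concl} and proofs in Section~\ref{sec.proofs}.

\section{Minimax delay times}
We write $P_{k^*,\theta}$ for the law of the data in model \eqref{model} and $P_\infty$ if there is no change. A procedure is a possibly randomized stopping time $\tau$, counted from the end of the historic sample. It has \textbf{level} $\alpha$ if $P_\infty(\tau<\infty)\le\alpha$. The level $\alpha=\alpha_m\in(0,1/2]$ may be fixed or tend to zero. All limits are taken as $m\to\infty$.

\begin{definition}
A set $\Theta$ of square summable sequences with a nonzero member is a \textbf{smoothness class} if
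\[
\theta\in\Theta\quad\text{and}\quad\sum_{j\ge i}\vartheta_j^2\le\sum_{j\ge i}\theta_j^2\ \text{ for all }i\ge1\qquad\text{imply}\qquad\vartheta\in\Theta .
\]
\end{definition}
By summation by parts, every ellipsoid $\{\sum_j a_j\theta_j^2\le1\}$ with nondecreasing $a_j>0$ is a smoothness class. This includes the Sobolev balls
\[
\cS(s,R)=\Big\{\theta:\sum_jj^{2s}\theta_j^2\le R^2\Big\}.
\]
Any other set defined by upper bounds on the errors of the truncated cosine series is a smoothness class as well. Unions are allowed, so no convexity is required.

\begin{assumption}\label{ass.class}
The smoothness classes $\Theta_m$ are contained in $\cS(s,R)$ for some fixed $s>1/2$ and $R<\infty$.
\end{assumption}

The change point will lie in $[K,2K]$ for an integer $K=K_m\ge0$, and the integer $\ell=\ell_m\geq1$ is the permitted delay. Put
\begin{equation}\label{defL}
L=L(\ell)=\log\frac{1+K/\ell}{\alpha}.
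\end{equation}

\begin{assumption}\label{ass.time}\mbox{}
\begin{itemize}
\item[(i)] $L\to\infty$ and $L=o(\ell)$.
\item[(ii)] $\ell=o(m+K)$ and $\log\log\ell=o(L)$.
\end{itemize}
\end{assumption}
For fixed $\alpha$ and $K=\lfloor m^\beta\rfloor$, both parts hold if $\ell/\log m\to\infty$ and $\ell\le m^{\beta'}$ for some $\beta'<\beta$. In the terminology of \cite{KS2} this covers early ($0<\beta<1$), linear ($\beta=1$) and superlinear ($\beta>1$) changes. A change right at the start is covered if $\log(1/\alpha)$ grows faster than $\log\log\ell$. The condition $L=o(\ell)$ corresponds to small changes.

\subsection{Threshold selection}\label{sec.thr}
Let $B_i$ indicate that the $i$th smallest pooled observation is one of the latest $W$. If there is no change, then given $W$ all subsets of that size are equally likely. Hence $B_1,\ldots,B_N$ are independent Bernoulli$(p)$ variables, and the law of $\Gamma$ does not depend on $F$.

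The procedure consists of countably many tests. An index $\iota$ is a collection of integers $d,z\ge1$, $b_0,\ldots,b_d\ge0$ and $a_1,\ldots,a_d\in\mathbb Z$. With $h=\lfloor e^{b_0/d}\rfloor$, the statistic $\Gamma_\iota$ is \eqref{stat} for
\begin{equation}\label{family}
k=k_\iota=zh,\qquad p=\frac{dh}{N},\qquad v_j=\max_{1\le i\le d}e^{a_i/d}\,1_{\{j\le e^{b_i/d}\}} .
\end{equation}
Indices with $N<2dh$ or $v_N>0$ are omitted. Thus a window of about $dh$ observations is inspected every $h$ steps, using a nonincreasing profile with at most $d$ steps. Put
\[
\alpha_\iota=\frac{\alpha\,2^{-d}\,\omega(b_0)}{(z+3)\log^2(z+3)}\prod_{i=1}^d\omega(a_i)\,\omega(b_i),\qquad \omega(a)=\frac1{2(|a|+1)(|a|+2)} .
\]
Let $c_\iota$ be the smallest number with $P_\infty(\Gamma_\iota>c_\iota)\le\alpha_\iota$. The stopping time is
\begin{equation}\label{stop}
\tau_m^*=\inf\{k_\iota:\Gamma_\iota>c_\iota\}.
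\end{equation}
It depends on $m$ and $\alpha$ only. A test with $\alpha_\iota<N^{-N}$ never rejects, so only finitely many tests matter at each time. Since $\sum_\iota\alpha_\iota\le\alpha$, the union bound gives the following.

\begin{proposition}
The procedure $\tau^*_m$ has level $\alpha$ for every $m$ and every continuous $F$.
\end{proposition}

\begin{remark}
The randomization can be removed. Run each test at level $\alpha_\iota/2$, and raise an alarm if its rejection probability given the data is at least $1/2$. By Markov's inequality the level is kept, and Theorem~\ref{thm.upper} holds with the same proof.
\end{remark}

\subsection{The exact detection boundary}\label{sec.main}
For $x\ge0$ and nonnegative sequences $v$ let
\[
H(x)=\tfrac12\big(x-\log(1+x)\big),\qquad I(v)=\sum_jH(v_j).
\]
Writing $\theta^2=(\theta_j^2)_{j\ge1}$, define the \textbf{critical size}
\begin{equation}\label{rho}
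\rho_m=\sup\big\{\|\theta\|:\ \theta\in\Theta_m,\ I(\ell\theta^2)\le L\big\}.
\end{equation}
The next two theorems form our main result. They show that $\rho_m$ separates the sizes that can be detected uniformly with delay $\ell$ from those that cannot.

\begin{theorem}\label{thm.upper}
Let Assumptions~\ref{ass.class} and~\ref{ass.time} hold and let $\eps\in(0,1)$. Then
\begin{equation}\label{detect}
P_{k^*,\theta}\big(\tau_m^*\le k^*+\ell\ \big|\ \tau_m^*>k^*\big)\to1
\end{equation}
uniformly over all continuous $F$, all $k^*\in[K,2K]$ and all changes $\theta\in\Theta_m$ with $\|\theta\|\ge(1+\eps)\rho_m$.
\end{theorem}

\begin{theorem}\label{thm.lower}
Let Assumptions~\ref{ass.class} and~\ref{ass.time}~(i) hold and let $\eps\in(0,1)$. Fix a continuous $F$. Let $\tau_m$ be any procedures with level $\alpha$ under this $F$, possibly depending on $F$, $\Theta_m$, $K$ and $\ell$. Then for large $m$ there are changes $\theta^{(m)}\in\Theta_m$ with $\|\theta^{(m)}\|\ge(1-\eps)\rho_m$ and
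\begin{equation}\label{miss}
\frac1{K+1}\sum_{k^*=K}^{2K}P_{k^*,\theta^{(m)}}\big(\tau_m\le k^*+\ell\ \big|\ \tau_m>k^*\big)\to0 .
\end{equation}
\end{theorem}
The average in \eqref{miss} is needed because a procedure may spend its whole level on one prescribed change point.

To first order, nothing is lost by not knowing $F$, the class, the size or the order of magnitude of $k^*$. This requires a change that is late enough relative to the delay, or a level that is small enough. The next theorem shows that the condition $\log\log\ell=o(L)$ is sharp.

\begin{theorem}\label{thm.adapt}
Let $L\to\infty$ and $L=O(\log\log\ell)$, and fix a continuous $F$. There is an $\eps>0$ with the following property. For any procedures $\tau_m$ of level $\alpha$ there are, for large $m$, smoothness classes $\Theta_m\subset\cS(1,1)$ and changes $\theta^{(m)}\in\Theta_m$ with $\|\theta^{(m)}\|\ge(1+\eps)\rho_m$ for which \eqref{miss} holds.
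\end{theorem}

\begin{remark}\label{rem.rough}
The bound $1/2$ in Assumption~\ref{ass.class} cannot be lowered. For $\Theta_m=\cS(s,1)$ with $0<s<1/2$ there are sequences satisfying Assumption~\ref{ass.time} and changes in $\Theta_m$ of size at least $2\rho_m$ for which every procedure of level $\alpha$ satisfies \eqref{miss}. See Section~\ref{sec.prlower} for a proof.
\end{remark}

\subsection{Consequences for Sobolev and analytic classes}\label{sec.cons}
We now prescribe the size and solve for the delay. For $s>1/2$ and $x>0$ let
\[
\Psi_s(x)=\sup\Big\{\int_0^\infty v:\ \int_0^\infty t^{2s}v(t)\,dt\le\int_0^\infty v,\quad\int_0^\infty H(v)\le x\Big\},
\]
where the supremum is over integrable functions $v\ge0$.

\begin{corollary}\label{cor}
Let $\Delta_m>0$ tend to zero, let $s>1/2$ and $a,R>0$ be fixed, and consider one of the following cases.
\begin{itemize}
\item[a)] $\Theta_m=\cS(s,R)$, \ $J_m=(R/\Delta_m)^{1/s}$ and $\Psi=\Psi_s$.
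\item[b)] $\Theta_m=\{\theta:\sum_je^{2aj}\theta_j^2\le R^2\}$, \ $J_m=a^{-1}\log(R/\Delta_m)$ and $\Psi=H^{-1}$.
\item[c)] $\Theta_m=\cS(s,R\Delta_m)$ with $R>1$, \ $J_m=1$ and $\Psi(x)=2x$.
\end{itemize}
Let $\ell_m^*$ be the solution of
\begin{equation}\label{delay}
\ell_m^*=\frac{J_m}{\Delta_m^2}\,\Psi\Big(\frac{L(\ell_m^*)}{J_m}\Big),
\end{equation}
and suppose that Assumption~\ref{ass.time} holds with $\ell_m^*$ in place of $\ell$. Then $\ell_m^*$ is the minimax delay for the changes in $\Theta_m$ of size at least $\Delta_m$, in the following sense. For every $\eps\in(0,1)$, \eqref{detect} holds with $\ell=\lfloor(1+\eps)\ell_m^*\rfloor$, uniformly over these changes, $F$ and $k^*\in[K,2K]$. For any procedures of level $\alpha$, \eqref{miss} holds with $\ell=\lfloor(1-\eps)\ell_m^*\rfloor$ for some sequence of these changes.
\end{corollary}

\begin{proposition}\label{prop.psi}
Let $s>1/2$. For $\kappa\in(0,1)$ and $t\in[0,1]$ put
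\[
v_\kappa(t)=\frac{\kappa(1-t^{2s})}{1-\kappa(1-t^{2s})},\qquad b_\kappa=\bigg(\frac{\int_0^1v_\kappa}{\int_0^1t^{2s}v_\kappa(t)\,dt}\bigg)^{1/(2s)} .
\]
The graph of $\Psi_s$ is the curve $\big(b_\kappa\int_0^1H(v_\kappa),\ b_\kappa\int_0^1v_\kappa\big)$, $0<\kappa<1$. Moreover,
\[
\Psi_s(x)\sim C_s\sqrt x\quad(x\to0),\qquad\Psi_s(x)\sim2x\quad(x\to\infty),\qquad C_s^2=\frac{2(4s+1)^{1+1/(2s)}}{2s+1}.
\]
\end{proposition}

For example, let $\alpha$ be fixed, $K=\lfloor m^\beta\rfloor$ and $\Delta_m=m^{-\gamma}$ with $\gamma>0$. In case a), if $\beta>\beta_0:=\gamma(4s+1)/(2s)$, then
\[
\ell_m^*\sim C_sR^{1/(2s)}\,m^{\beta_0}\sqrt{(\beta-\beta_0)\log m}.
\]
In case b), if $\beta>2\gamma$, then
\[
\ell_m^*\sim\frac\gamma a\,H^{-1}\Big(\frac{a(\beta-2\gamma)}\gamma\Big)\,m^{2\gamma}\log m .
\]
In the second example $L$ and $J_m$ have the same order, so the whole function $H$ enters the constant.

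\subsection{Derivation of the formula and main proof ideas}\label{sec.ideas}
A procedure has to spread its level over about $1+K/\ell$ windows of length $\ell$, which leaves $e^{-L}$ for each. The normalized empirical cosine coefficients of a window resemble independent $N(\sqrt\ell\theta_j,1)$ variables. If $\sqrt\ell\theta_j$ is drawn from $N(0,v_j)$, they resemble $N(0,1+v_j)$ variables, whose Kullback--Leibler divergence from standard noise is $I(v)$. This suggests that detection requires $I(v)\ge L$. The logarithm of the corresponding likelihood ratio is $\Gamma/2$ up to a constant, which explains the kernel in \eqref{stat}.

Three further points are needed for Theorem~\ref{thm.upper}. First, the quantile of $\Gamma$ at level $e^{-L}$ must be bounded with an error $o(L)$, although the mean of $\Gamma$ can be far larger than $L$. Second, the ranks can differ from $F(X_i)$ by more than the wavelength of the relevant $\phi_j$. Single coefficients are then distorted, but we show that the energy below a given frequency is nearly retained. Third, every change in every class is matched by a profile with a bounded number of steps. Searching through these profiles adds only $O(\log\log\ell)$ to $L$.

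\section{Comparison with the Wilcoxon procedure}\label{sec.wil}
For a bounded two-sample kernel, the magnitude of the change as defined in \cite{KS2} is linear in $\theta$. It therefore vanishes for some combination of $\phi_1$ and $\phi_2$. Small multiples of that combination belong to the classes in a) and b).

There is a polynomial gain even in the direction that is most favorable to the Wilcoxon kernel. Its magnitude is $\Delta^W=\int_0^1ug_\theta(u)\,du$, so $\sqrt{12}\,|\Delta^W|\le\|\theta\|$. For a shift $\delta\to0$ of the standard logistic law,
\[
1+g_\theta(u)=\frac{e^\delta}{(u+e^\delta(1-u))^2}=1+\delta(2u-1)+O(\delta^2)\quad\text{in }C^1[0,1],
\]
so that equality holds asymptotically. Let $\alpha$ be fixed, $\delta=m^{-\gamma}$ and $k^*=\lfloor m^\beta\rfloor$ with $0<2\gamma<\min(1,\beta)$. With threshold $\tilde c_m/\sqrt{12}$, the deterministic centering in \cite{KS2} corresponds to a delay of
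\[
(1+o(1))\,\sqrt3\,\tilde c_m\,m^{1/2+\gamma}\big(1+m^{\beta-1}\big).
\]
Since $\sum_j(\pi j)^2\theta_j^2=\int(g_\theta')^2$, Corollary~\ref{cor}~c) applies with $s=1$. With probability tending to one, the delay of $\tau_m^*$ is at most $(6+o(1))(\beta-2\gamma)\,m^{2\gamma}\log m$.

Case c) describes changes whose shape stays simple as their size decreases. There the delay $2L/\Delta_m^2$ is the local form of the Kullback--Leibler formula in \cite{BR}. In cases a) and b) the minimax delay is larger by the factor $\Psi(x)/(2x)$ at $x=L/J_m$, which is unbounded as $x\to0$.

\section{Conclusions}\label{sec.concl}
Under Assumptions~\ref{ass.class} and~\ref{ass.time}, formula \eqref{rho} gives the exact relation between the size of a change, its smoothness, its time, the level and the best possible delay. Degenerate $U$-statistics of ranks attain it when the kernel is allowed to vary. One scan does so for all smoothness classes, and among sequences with $L\to\infty$ the condition $\log\log\ell=o(L)$ is necessary for this.

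Unlike \cite{KS2}, we have assumed independent observations, and we describe the delay to first order rather than by a limit distribution. The weights $\alpha_\iota$ were chosen for simplicity, and we make no claim about efficiency in small samples. Time series, multivariate data and delays comparable to $m+k^*$ are not treated.

\section{Proofs}\label{sec.proofs}
Positive constants $c,C$ may depend on fixed parameters such as $s,R,\eps,d$, but not on $m$. Assumption~\ref{ass.time}~(i) is in force throughout. It also holds in the setting of Theorem~\ref{thm.adapt}.

\subsection{Auxiliary results}
The representation $H(x)=\int_0^x\frac{t}{2(1+t)}\,dt$ gives, for $x\ge0$ and $y\ge1$,
\begin{equation}\label{H}
yH(x)\le H(yx)\le y^2H(x),\qquad 2H(x)\le\frac{x^2}{1+x}\le4H(x),\qquad H(x)\le\frac x2 .
\end{equation}
For a profile $v$ put
\[
D=\sum_jv_j,\qquad T=\sum_j\lambda_j,\qquad r=\sqrt{D/\ell}.
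\]
Then
\begin{equation}\label{DT}
D=T+\sum_j\lambda_jv_j,\qquad 2I(v)\le\sum_j\lambda_jv_j\le4I(v).
\end{equation}
We call a sequence of profiles \textbf{regular} if $I(v)=O(L)$ and $v_j=0$ for all $j>J:=C_0r^{-1/s}$, where $C_0$ and $s>1/2$ are fixed. Note that $J\geq1$.

\begin{lemma}\label{lem.size}
Regular profiles satisfy
\[
r\to0,\qquad r^2J\log(eJ)\to0,\qquad D^2=O(L(L+J)),\qquad rD=o(L).
\]
If in addition $I(v)\ge L$, then $D\ge2L$ and $J=O(\ell^{1/(2s)})$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality and \eqref{DT},
\[
D^2\le\sum_j\lambda_jv_j\sum_{j\le J}(1+v_j)\le4I(v)(J+D).
\]
This gives the third assertion. If $r$ stayed away from zero along a subsequence, then $J$ would be bounded and $\ell r^2=D=O(L)$, contradicting $L=o(\ell)$. So $r\to0$, and the second assertion follows from $s>1/2$. Next, $rD/L=O(r+r\sqrt{J/L})\to0$. Finally, $I(v)\ge L$ implies $D\ge2L$ by \eqref{H}, so that $r\ge\ell^{-1/2}$ for large $m$.
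\end{proof}

\begin{lemma}\label{lem.var}
Let $v$ be regular. Let $\zeta=(\zeta_j)_{j\le J}$ be a sum of independent centered vectors whose coordinates are bounded in modulus by $C/\sqrt\ell$, and let $\Cov(\zeta)$ have operator norm at most $C$. Then for every vector $\mu$, with sums over any fixed subset of $\{j\le J\}$,
\[
\Var\Big(\sum\lambda_j(\mu_j+\zeta_j)^2\Big)=O\Big(L+\sum\lambda_j\mu_j^2\Big).
\]
\end{lemma}
\begin{proof}
Write $\zeta=\sum_i\zeta^{(i)}$ and let $\Lambda$ be the diagonal matrix of the $\lambda_j$ in the subset. The linear term has variance at most $4C\sum\lambda_j^2\mu_j^2\le4C\sum\lambda_j\mu_j^2$. The sum $\sum_{i\ne i'}\zeta^{(i)}\cdot\Lambda\zeta^{(i')}$ has variance at most
\[
2\operatorname{tr}\big((\Lambda\Cov\zeta)^2\big)\le2C^2\sum\lambda_j^2\le2C^2\sum\lambda_jv_j=O(L).
\]
The terms $\zeta^{(i)}\cdot\Lambda\zeta^{(i)}$ are independent, lie in $[0,C^2T/\ell]$ and have total mean at most $CT$. Their sum has variance $O(T^2/\ell)=O(r^2D)=o(L)$.
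\end{proof}

\subsection{Proof of Theorem~\ref{thm.upper}}
Put $u_i=(i-1/2)/N$. The orthogonality relations of the discrete cosine transform are
\begin{equation}\label{dct}
\sum_{i=1}^N\phi_j(u_i)=0,\qquad\frac1N\sum_{i=1}^N\phi_j(u_i)\phi_{j'}(u_i)=1_{\{j=j'\}},\qquad1\le j,j'<N.
\end{equation}
Hence
\[
\Gamma=\sum_j\lambda_jM_j^2,\qquad M_j=\frac1{\sqrt n}\sum_{i=1}^N(B_i-p)\phi_j(u_i).
\]
We first bound the critical values.

\begin{lemma}\label{lem.null}
Let $v$ be regular with $I(v)\ge L$, and let $n\ge c\ell$. For every $\delta\in(0,1)$ and all large $m$,
\[
P_\infty(\Gamma>D+3\delta L)\le3e^{-(1+\delta)L}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem.size}, $J<N$ for large $m$. Define $\eta>0$ by
\[
\eta^2=C_1\big(L+\log(eJ)\big)\,T/\ell,
\]
where the constant $C_1$ is chosen below. We claim that $\eta D=o(L)$. By Lemma~\ref{lem.size},
\[
\frac{\eta^2D^2}{L^2}\le C\,\frac T\ell\,\big(L+\log(eJ)\big)\Big(1+\frac JL\Big).
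\]
If $L\le J$, use $T/\ell\le r^2$ to bound this by $Cr^2J\log(eJ)$. If $L>J$, use $T\le J$ and $L/\ell\le r^2$ to bound it by $Cr^2J$. Both bounds tend to zero, which proves the claim. As $D\ge2L$, also $\eta\to0$.

For $|x|\le\eta\le1$ we have
\[
\log\E e^{(B_i-p)x}\le p(1-p)\big(e^{|x|}-1-|x|\big)\le(1+\eta)\,p(1-p)\,x^2/2 .
\]
Let $M'=M/\sqrt{1+\eta}$, and let $\mathcal B$ be the set of vectors $\xi=(\xi_j)_{j\le J}$ with $\|g_\xi\|_\infty\le\eta\sqrt n$. Applying the last inequality with $x=g_\xi(u_i)/\sqrt{n(1+\eta)}$ and using \eqref{dct}, we get $\E\exp(\xi\cdot M'-\|\xi\|^2/2)\le1$ for $\xi\in\mathcal B$. So, with $\pi=\bigotimes_jN(0,v_j)$, the variable
\[
Y=\int_{\mathcal B}e^{\xi\cdot M'-\|\xi\|^2/2}\,\pi(d\xi)
=\exp\Big(\frac{\Gamma}{2(1+\eta)}-\frac12\sum_j\log(1+v_j)\Big)\,\pi_M(\mathcal B)
\]
has mean at most one. Here $\pi_M=\bigotimes_jN(\lambda_jM_j',\lambda_j)$.

Under $\pi_M$, the function $g_\xi/\sqrt n$ equals $f_1/\sqrt{1+\eta}+f_2$, where
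\[
f_1(u)=\frac1n\sum_i(B_i-p)\,Q_v(u,u_i)
\]
and $f_2(u)$ is centered Gaussian with variance at most $2T/n$. The summands of $f_1(u)$ are bounded by $2T/n$, and by \eqref{dct} so is its variance. By Bernstein's tail inequality and the Gaussian tail bound, each of $|f_1(u)|$ and $|f_2(u)|$ exceeds $\eta/4$ with probability at most $2\exp(-c\eta^2n/T)$.

Both functions are cosine polynomials of degree at most $J$, for which $\|f'\|_\infty\le\pi J\|f\|_\infty$. Their suprema are therefore at most twice their maxima on a grid of $O(J)$ points. For $C_1$ large, each supremum exceeds $\eta/2$ with probability at most $e^{-2L}$. Hence $\pi_M(\mathcal B)\ge1/2$ outside an event of $P_\infty$-probability at most $e^{-2L}$.

If $\Gamma>D+3\delta L$, the claim gives $\Gamma/(1+\eta)\ge D+2\delta L$ for large $m$. Outside the exceptional event this implies $Y\ge\frac12e^{I(v)+\delta L}\ge\frac12e^{(1+\delta)L}$. Markov's inequality completes the proof.
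\end{proof}

The next lemma controls the effect of ranking. Note that $\|g_\theta\|_\infty\le\sqrt2\sum_j|\theta_j|\le C$ on $\cS(s,R)$, because $s>1/2$.

\begin{lemma}\label{lem.rank}
Consider a sequence of nonzero changes $\theta\in\cS(s,R)$ and let $p\to0$. Let $V_1,\ldots,V_N$ be independent with density $1+pg_\theta$, and let $\widehat V_i=(\text{rank of }V_i-1/2)/N$. Put
\[
\tilde g=\frac{g_\theta}{1+pg_\theta},\qquad\widehat\theta_j=\frac1N\sum_{i=1}^N\tilde g(V_i)\,\phi_j(\widehat V_i).
\]
If $J\ge1$ is any sequence with $J\log(eJ)=o(N)$, then for every fixed $a>1$
\[
\sum_{j\le aJ}\widehat\theta_j^{\,2}\ge\sum_{j\le J}\theta_j^2-o_P(\|\theta\|^2).
\]
\end{lemma}
\begin{proof}
Define $\tilde\theta_j$ like $\widehat\theta_j$, with $\phi_j(V_i)$ in place of $\phi_j(\widehat V_i)$. It has mean $\theta_j$ and variance at most $4\|\theta\|^2/N$. Since $J=o(N)$,
\begin{equation}\label{unranked}
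\sum_{j\le J}\tilde\theta_j^2=\sum_{j\le J}\theta_j^2+o_P(\|\theta\|^2).
\end{equation}
Let $\chi$ be smooth and even with $1_{[-1,1]}\le\chi\le1_{[-a,a]}$. The function $\psi(x)=\frac12\int\chi(t)\cos(\pi tx)\,dt$ is a Schwartz function, and Poisson summation gives
\[
Q(x,y):=1+\sum_{j\ge1}\chi(j/J)\phi_j(x)\phi_j(y)=\sum_{\pm}\sum_{z\in\mathbb Z}J\,\psi\big(J(x\pm y+2z)\big).
\]

Fix $\eta\in(0,1/4)$ and split $[0,1]$ into $\lceil J/\eta\rceil$ equal cells. The density $1+pg_\theta$ tends to one uniformly. By Chernoff's bound and $J\log(eJ)=o(N)$, with probability tending to one the empirical mass of every cell lies between $1-\eta$ and $1+\eta$ times its length. We work on this event.

Let $F_N$ be the empirical distribution function, taking the middle value at jumps, so that $\widehat V_i=F_N(V_i)$. Extend it to an odd function with $F_N(x+2)=F_N(x)+2$. Then
\[
|F_N(x)-F_N(y)-(x-y)|\le\eta|x-y|+4\eta/J\qquad\text{for all }x,y\in\mathbb R.
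\]
Replacing $x,y$ by $F_N(x),F_N(y)$ thus moves each argument $t=J(x\pm y+2z)$ by at most $\eta(|t|+4)$. This changes $\psi(t)$ by at most $C\eta(1+|t|)^{-2}$, with $C$ independent of $\eta$. Consequently
\[
|Q(\widehat V_i,\widehat V_{i'})-Q(V_i,V_{i'})|\le C\eta\,\bar Q(V_i,V_{i'}),\qquad
\bar Q(x,y)=\sum_\pm\sum_{z\in\mathbb Z}\frac J{(1+J|x\pm y+2z|)^2},
\]
and so
\[
\Big|\sum_{j\ge1}\chi(j/J)\big(\widehat\theta_j^{\,2}-\tilde\theta_j^2\big)\Big|\le C\eta\cdot\frac1{N^2}\sum_{i,i'}|\tilde g(V_i)\tilde g(V_{i'})|\,\bar Q(V_i,V_{i'}).
\]
The kernel $\bar Q$ is symmetric, is bounded by $CJ$ and satisfies $\int_0^1\bar Q(x,y)\,dy=2$. By Schur's test, the normalized double sum has unconditional mean at most $(2+CJ/N)\|\theta\|^2$. As $\eta$ is arbitrary, the left side is $o_P(\|\theta\|^2)$. Together with \eqref{unranked} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
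Take an arbitrary sequence of admitted $k^*$ and $\theta$. The law of the ranks does not depend on $F$. Since $P_{k^*,\theta}(\tau_m^*>k^*)\ge1/2$, it suffices to find one test with $k_\iota\le k^*+\ell$ that rejects with probability tending to one. Fix $d\ge2$ with
\begin{equation}\label{choiced}
(1+\eps)e^{-7/d}\ge1+\eps/2,\qquad(1+\eps)(1-1/d)>1 .
\end{equation}

\emph{Step 1: Reduction to finitely many frequencies.}
Let $q=\|\theta\|^2/d$ and $\Sigma(x)=\sum_{j\le x}\theta_j^2$. For $1\le i<d$ let $J_i$ be the smallest integer with $\Sigma(J_i)\ge iq$. Since $\sum_{j\ge J_i}\theta_j^2\ge q$, Assumption~\ref{ass.class} gives $J_i\le C\|\theta\|^{-1/s}$. The step function $A(x)=q\,\#\{i:J_i\le x\}$ satisfies $A\ge\Sigma-q$.

Let $w_j$ be the slope on $(j-1,j)$ of the least concave majorant of $A$ on $[0,\infty)$. Then $\sum_jw_j=(d-1)q$, and for all integers $x\ge0$
\[
\sum_{j>x}w_j\le(d-1)q-A(x)\le\|\theta\|^2-\Sigma(x).
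\]
Hence the sequence $\sqrt{w_j/(1+\eps)}$ belongs to $\Theta_m$. Its norm exceeds $\rho_m$ by \eqref{choiced}. Therefore
\begin{equation}\label{Iw}
I\big(\ell w/(1+\eps)\big)>L .
\end{equation}

Next put $b_i=\lceil d\log J_i\rceil+1$ and $J_i'=\lfloor e^{b_i/d}\rfloor$, so that $\lfloor e^{1/d}J_i\rfloor\le J_i'\le yJ_i$ with $y=e^{2/d}$. Define $A'$ and $w'$ from the $J_i'$ in the same way, and regard $w,w'$ as nonincreasing step functions on $(0,\infty)$. The primitive of $x\mapsto yw'(yx)$ is concave and at least $A'(yx)\ge A(x)$. So it dominates the primitive of $w$, and both have the same limit. The majorization inequality of Hardy, Littlewood and P\'olya yields, for all $c>0$,
\[
I(cw)\le\int_0^\infty H\big(cyw'(yx)\big)\,dx\le I(cyw').
\]
By \eqref{Iw} there is thus a number $t\ge(1+\eps)e^{-2/d}\geq1$ with $I(\ell w'/t)=L$.

\emph{Step 2: Choice of the test.}
Obtain $v$ from $\ell w'/t$ by rounding each positive entry up to an integer power of $e^{1/d}$. By \eqref{H}, $L\le I(v)\le e^{2/d}L$. Moreover $r^2$ is of exact order $\|\theta\|^2/t$, so $J'_{d-1}\le C_0r^{-1/s}$. Hence $v$ is regular, and $J=O(\ell^{1/(2s)})$ by Lemma~\ref{lem.size}.

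The profile $v$ is nonincreasing and drops only at points $J_i'$. It is therefore of the form \eqref{family}, with $e^{a_i/d}=v_{J_i'}$ for $i<d$ and $(a_d,b_d)=(a_{d-1},b_{d-1})$. Each increasing linear piece of the concave majorant of $A'$ rises by at least $q$. So the positive entries of $v$ lie in $[cD/J,D]\subset[1/\ell,\ell]$, and all $|a_i|$ and $b_i$ are $O(\log\ell)$.

Let $b_0$ be the largest integer with $e^{b_0/d}\le\ell/(d+2)$. Choose $z$ such that
\[
k^*+(d+1)h<k=zh\le k^*+(d+2)h\le k^*+\ell .
\]
By Assumption~\ref{ass.time}~(ii) we have $p\to0$. For large $m$ also $N\le m+k^*$, $J<N$ and $e^{-4/d}\ell\le n\le\ell$. In particular the resulting index $\iota$ is not omitted. As $z\le C(1+K/\ell)$,
\[
\log(1/\alpha_\iota)\le L+O(\log L+\log\log\ell)=L+o(L).
\]
Lemma~\ref{lem.null} with $\delta=\eps/6$ shows that for large $m$
\begin{equation}\label{crit}
c_\iota\le D+\eps L/2 .
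\end{equation}

\emph{Step 3: The statistic after the change.}
The earliest $N-W$ observations precede the change. With probability tending to one $W\le(d+1)h$, and then the latest $W$ observations follow it. We may therefore assume that they always have law $G$.

Put the pooled sample in random order and transform it by $F$. Since $W$ is binomial, this gives independent pairs $(V_i,B_i')$, where $V_i$ has density $1+pg_\theta$ and $B_i'$ marks the latest observations. Given all $V_i$, the marks are independent with success probabilities
\[
p_i=\frac{p(1+g_\theta(V_i))}{1+pg_\theta(V_i)}=p+p(1-p)\tilde g(V_i)\le Cp .
\]
In the notation of Lemma~\ref{lem.rank},
\[
M_j=\sqrt n\,\widehat\theta_j+\zeta_j,\qquad\zeta_j=\frac1{\sqrt n}\sum_i(B_i'-p_i)\phi_j(\widehat V_i).
\]
By \eqref{dct}, $\zeta$ conditionally satisfies the assumptions of Lemma~\ref{lem.var}. Also $|p_i(1-p_i)-p(1-p)|\le p(1-p)|\tilde g(V_i)|$. So the conditional variances of the $\zeta_j$ differ from one by at most $\frac2N\sum_i|\tilde g(V_i)|=O_P(\|\theta\|)$. With $S=n\sum_j\lambda_j\widehat\theta_j^{\,2}$, Chebyshev's inequality gives
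\begin{equation}\label{expand}
\Gamma_\iota=T+S+O_P(T\|\theta\|)+O_P(1)\sqrt{L+S}.
\end{equation}

By Lemma~\ref{lem.rank} with $a=e^{1/d}$, we have $\sum_{j\le J_i'}\widehat\theta_j^{\,2}\ge(1-o_P(1))\,iq$ for each $i<d$. If $\lambda_x>\lambda_{x+1}$, then the concave majorant of $A'$ has a kink at $x$ and touches $A'$ there. Thus $x=J_i'$ and $\sum_{j\le x}w_j'=iq$ for some $i$. Summation by parts yields
\[
S\ge(1-o_P(1))\,n\sum_j\lambda_jw_j'\ge(1-o_P(1))\,t\,e^{-5/d}\sum_j\lambda_jv_j .
\]
By \eqref{DT}, $S\ge ctL$ with probability tending to one. On the other hand, $T\|\theta\|\le C\sqrt t\,rD=o(tL)$ by Lemma~\ref{lem.size}. Both error terms in \eqref{expand} are therefore $o_P(1)\,S$. Using \eqref{choiced} and \eqref{DT},
\[
\Gamma_\iota\ge T+\big(1+\eps/2-o_P(1)\big)\sum_j\lambda_jv_j\ge D+(\eps-o_P(1))L .
\]
In view of \eqref{crit}, the test rejects with probability tending to one.
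\end{proof}

\subsection{Proofs of Theorems~\ref{thm.lower} and~\ref{thm.adapt}}\label{sec.prlower}
For a distribution $\nu$ on changes, let $P_\nu$ be the law of $(\vartheta,V_1,\ldots,V_\ell)$, where $\vartheta\sim\nu$ and the $V_i$ are conditionally independent with density $1+g_\vartheta$. The density of $(V_1,\ldots,V_\ell)$ with respect to the uniform law $P_0$ is
\[
Z_\nu=\int\prod_{i=1}^\ell\big(1+g_\vartheta(V_i)\big)\,\nu(d\vartheta).
\]

\begin{lemma}\label{lem.window}
Suppose that $P_\nu(\log Z_\nu>(1-c)L)\to0$ for some $c>0$. Then, for any procedures of level $\alpha$, the $\nu$-integral of the left side of \eqref{miss} tends to zero. In particular \eqref{miss} holds for some $\theta^{(m)}$ in any set of $\nu$-measure one.
\end{lemma}
\begin{proof}
Let $E_k=\{k<\tau_m\le k+\ell\}$. Up to time $m+k+\ell$, the mixture $\int P_{k,\vartheta}\,\nu(d\vartheta)$ has density $Z_\nu$ with respect to $P_\infty$, evaluated at $V_i=F(X_{m+k+i})$. Hence
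\[
\int P_{k,\vartheta}(E_k)\,\nu(d\vartheta)\le o(1)+e^{(1-c)L}P_\infty(E_k),
\]
where the term $o(1)$ does not depend on $k$. Each finite value of $\tau_m$ belongs to at most $\ell$ of the events $E_k$. So the average of $P_\infty(E_k)$ over $K\le k\le2K$ is at most $\alpha\min(1,\ell/(K+1))\le2e^{-L}$. The conditioning in \eqref{miss} costs at most a factor $2$.
\end{proof}

\begin{lemma}\label{lem.prior}
Let $v$ be regular. Split its support into sets $\cD$ and $\cG$ with $\sum_{j\in\cD}v_j=O(L)$ and $v_j\le C$ for $j\in\cG$. Put $\xi_j=\sqrt{v_j}$ for $j\notin\cG$, and let $\xi_j\sim N(0,v_j)$, $j\in\cG$, be independent. Let $\nu$ be the law of $\vartheta=\xi/\sqrt\ell$ conditioned on an event $\cA$ whose probability tends to one and on which $\|\vartheta\|\le Cr$. Then $\nu$ is a distribution on changes for large $m$, and under $P_\nu$
\[
\log Z_\nu\le x_m+o_P(L),\qquad x_m=\frac12\sum_{j\in\cD}v_j+\sum_{j\in\cG}H(v_j).
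\]
\end{lemma}
\begin{proof}
On $\cA$ we have $\|g_\vartheta\|_\infty\le C\sqrt J\,r\to0$ by Lemma~\ref{lem.size}, which gives the first assertion. In this proof let $M_j=\ell^{-1/2}\sum_i\phi_j(V_i)$, and define $\mathcal R$ by
\[
\sum_{i=1}^\ell\log\big(1+g_\vartheta(V_i)\big)=\xi\cdot M-\tfrac12\|\xi\|^2+\mathcal R .
\]
By Taylor's formula, the conditional mean and variance of $\mathcal R$ given $\vartheta$ are $O(\ell\int|g_\vartheta|^3)$. Split $g_\vartheta=g^\cD+g^\cG$ according to the two index sets. Then
\[
\ell\int|g^\cD|^3\le\|g^\cD\|_\infty\sum_{j\in\cD}v_j=o(L).
\]
Before conditioning on $\cA$, each $g^\cG(u)$ is centered Gaussian with variance at most $2r^2$. So $\ell\E\int|g^\cG|^3=O(\ell r^3)=O(rD)=o(L)$. Thus $\mathcal R=o_P(L)$.

Let $\bar Z$ be the integral of $\exp(\xi\cdot M-\|\xi\|^2/2)$ with respect to the unconditioned law of $\xi$. Then
\[
\log\bar Z=\sum_{j\in\cD}\Big(\sqrt{v_j}\,M_j-\frac{v_j}2\Big)+\frac12\sum_{j\in\cG}\big(\lambda_jM_j^2-\log(1+v_j)\big).
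\]
Under $P_\nu$ write $M=\xi+\zeta$. Given $\vartheta$, the vector $\zeta$ satisfies the assumptions of Lemma~\ref{lem.var}, and
\[
\Var(\zeta_j\mid\vartheta)=1+\int\phi_j^2g_\vartheta-\vartheta_j^2=1+O(r).
\]
The first sum in $\log\bar Z$ is therefore $\frac12\sum_\cD v_j+O_P(\sqrt L)$. Since $\sum_\cG\lambda_j^2v_j^2=O(L)$, we have $\sum_\cG\lambda_j\xi_j^2=\sum_\cG\lambda_jv_j+O_P(\sqrt L)$. Lemmas~\ref{lem.var} and~\ref{lem.size} now give
\[
\sum_{j\in\cG}\lambda_jM_j^2=\sum_{j\in\cG}\lambda_j(v_j+1)+O(rT)+O_P(\sqrt L)=\sum_{j\in\cG}v_j+o_P(L).
\]
Hence $\log\bar Z=x_m+o_P(L)$.

Fix $\delta>0$ and let $E$ be an event determined by the $V_i$. Restricting to $\{\mathcal R\le\delta L,\ \log\bar Z\le x_m+\delta L\}$ and integrating over $\vartheta$ first, we get
\[
P_\nu(E)\le o(1)+2e^{x_m+2\delta L}P_0(E).
\]
For $E=\{\log Z_\nu>x_m+3\delta L\}$, Markov's inequality gives $P_0(E)\le e^{-x_m-3\delta L}$. Thus $P_\nu(E)\to0$.
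\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Fix $\delta\in(0,1/2)$ with $(1-\delta)^3\ge1-\eps$. Choose $\theta\in\Theta_m$ with $I(\ell\theta^2)\le L$ and $\|\theta\|\ge(1-\delta)\rho_m$. Let $J_*$ be the largest integer with $\sum_{j\ge J_*}\theta_j^2\ge\delta\|\theta\|^2$, and put\[
v_j=(1-\delta)\,\ell\theta_j^2\,1_{\{j\le J_*\}} .
\]
Then $(1-\delta)\|\theta\|\le r\le\|\theta\|$ and $J_*\le C\|\theta\|^{-1/s}$. By \eqref{H}, $I(v)\le(1-\delta)L$. So $v$ is regular.

If $D\le L$, let $\cG$ be empty, so that $x_m\le L/2$. Otherwise let $\cD=\{j:v_j\ge C_2\}$, where $C_2$ is a constant with $x/2\le(1+\delta)H(x)$ for all $x\ge C_2$. In both cases $x_m\le(1-\delta^2)L$.

Let $\xi$ and $\vartheta$ be as in Lemma~\ref{lem.prior}. Then
\[
\max_i\Big|\sum_{j\ge i}(\xi_j^2-v_j)\Big|=o_P(D).
\]
Indeed, the left side is zero if $D\le L$, and it is $O_P(\sqrt D)$ otherwise by Kolmogorov's inequality. For $i\le J_*$ we have $\sum_{j\ge i}(\ell\theta_j^2-v_j)\ge\delta^2\ell\|\theta\|^2\geq\delta^2D$. Hence the event
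\[
\cA=\Big\{\sum_{j\ge i}\vartheta_j^2\le\sum_{j\ge i}\theta_j^2\ \text{ for all }i,\quad\|\vartheta\|\ge(1-\delta)r\Big\}
\]
has probability tending to one. On $\cA$ we have $\vartheta\in\Theta_m$ and $(1-\eps)\rho_m\le\|\vartheta\|\le2r$. Lemmas~\ref{lem.prior} and~\ref{lem.window} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.adapt}]
Let $n_0=\lceil\sqrt{\log\ell}\,\rceil$ and fix $\delta\in(0,1/4)$ with $\log n_0\ge3\delta L$ for large $m$. For $0\le i\le n_0$ put $J_i=\lceil\ell^{(1+i/n_0)/8}\rceil$. All statements below hold uniformly in $1\le i\le n_0$, since they hold along every sequence $i=i_m$. We have $J_i/J_{i-1}\to\infty$ and $L/J_i\to0$. The set
\[
\Theta^{(i)}=\{\theta:\ \|\theta\|\le1/J_i,\ \theta_j=0\text{ for }j>J_i\}
\]
is a smoothness class in $\cS(1,1)$. By Jensen's inequality, its critical size $\rho^{(i)}$ satisfies
\[
\ell\,(\rho^{(i)})^2\le J_iH^{-1}(L/J_i)\sim2\sqrt{J_iL}.
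\]

Let $v$ be constant on $(J_{i-1},J_i]$ and zero elsewhere, with $I(v)=(1+\delta)L$. Then $\max_jv_j\to0$ and $D\sim2\sqrt{(1+\delta)J_iL}$. In particular $r=o(1/J_i)$, so $v$ is regular with $s=1$. Let $\nu_i$ be the distribution from Lemma~\ref{lem.prior} with $\cD$ empty and
\[
\cA=\{(1+\delta)^{-1/4}r^2\le\|\vartheta\|^2\le2r^2\}.
\]
For large $m$ it is concentrated on changes in $\Theta^{(i)}$ of size at least $(1+\eps)\rho^{(i)}$, where $1+\eps=(1+\delta)^{1/9}$.

Under $P_{\nu_i}$ we have $\log Z_{\nu_i}\le(1+\delta+o_P(1))L$. For $i'\ne i$ the two distributions use disjoint frequencies. Thus $\int(1+g_\vartheta)(1+g_{\vartheta'})=1$ for $\vartheta\sim\nu_i$ and $\vartheta'\sim\nu_{i'}$, and $Z_{\nu_{i'}}$ has mean one under $P_{\nu_i}$. For $\nu=n_0^{-1}\sum_i\nu_i$ it follows that, under $P_\nu$,
\[
Z_\nu\le n_0^{-1}e^{(1+\delta+o_P(1))L}+O_P(1)\le e^{(1-2\delta+o_P(1))L}.
\]
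Lemma~\ref{lem.window} gives the assertion, with $\Theta_m$ one of the classes $\Theta^{(i)}$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem.rough}]
For integers $J\to\infty$, the Fej\'er kernel $f_J(u)=1+2\sum_{j\le J}(1-\frac j{J+1})\cos(\pi ju)$ is a density on $[0,1]$ bounded by $J+1$. The change $g_\theta=\frac12J^{-s-1/2}(f_J-1)$ lies in $\cS(s,1)$ and has $\|\theta\|^2\ge cJ^{-2s}$. By convexity, its Kullback--Leibler divergence is at most $J^{-s-1/2}\log(J+1)$.

Fix $\alpha$, take $\ell=\lceil C_3J^{1+2s}\rceil$ and choose $K$ with $L\sim J$. Then Assumption~\ref{ass.time} holds. For every integer $C_4\ge1$, Jensen's inequality gives
\[
\rho_m^2\le\frac{C_4J}\ell\,H^{-1}\Big(\frac L{C_4J}\Big)+(C_4J)^{-2s}.
\]
This is at most $\|\theta\|^2/4$ if first $C_4$ and then $C_3$ are chosen large. For the point mass $\nu$ at $\theta$, the mean of $(\log Z_\nu)^+$ under $P_\nu$ is at most $1+\ell J^{-s-1/2}\log(J+1)=o(L)$, as $s<1/2$. So Lemma~\ref{lem.window} applies.
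\end{proof}

\subsection{Proofs of Section~\ref{sec.cons}}
\begin{proof}[Proof of Proposition~\ref{prop.psi}]
Write $b=b_\kappa>1$. Put $v^*(t)=v_\kappa(t/b)$ for $t\le b$ and $v^*(t)=0$ otherwise. Then $\int t^{2s}v^*=\int v^*$. Also $2H'(v^*(t))\ge\kappa(1-(t/b)^{2s})$, with equality where $v^*>0$. If $v$ satisfies the constraints for $x=\int H(v^*)$, convexity gives
\[
0\ge2\int H'(v^*)(v-v^*)\ge\kappa\int\big(1-(t/b)^{2s}\big)(v-v^*)\ge\kappa(1-b^{-2s})\int(v-v^*).
\]
So $v^*$ is a maximizer, and the curve lies on the graph of $\Psi_s$.

As $\kappa\to0$, we have $v_\kappa\sim\kappa(1-t^{2s})$ and $H(v_\kappa)\sim v_\kappa^2/4$. Therefore
\[
\int_0^1v_\kappa\sim\frac{2s\kappa}{2s+1},\qquad\int_0^1H(v_\kappa)\sim\frac{2s^2\kappa^2}{(2s+1)(4s+1)},\qquad b_\kappa\to(4s+1)^{1/(2s)} .
\]
As $\kappa\to1$, $\int_0^1v_\kappa\to\infty$ because $2s>1$, while $\int_0^1\log(1+v_\kappa)\le2s$. By continuity, the first coordinate of the curve takes every positive value. Both asymptotic formulas follow.
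\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In each case $\Psi$ is positive, nondecreasing and concave. For $\Psi_s$ the concavity follows from the convexity of the constraints. Thus \eqref{delay} has a unique solution. Moreover $J\Psi(L/J)$ is nondecreasing in both arguments and homogeneous of degree one. Changing $J$ or $L$ by a factor close to one therefore changes it by such a factor.

Let $\ell^\circ(\Delta,L)$ be the supremum of all real $\ell$ for which some $\theta\in\Theta_m$ has $\|\theta\|=\Delta$ and $I(\ell\theta^2)\le L$. The critical size for $(\ell,L)$ is at least $\Delta$ if $\ell<\ell^\circ(\Delta,L)$, and at most $\Delta$ if $\ell>\ell^\circ(\Delta,L)$. Let $\Delta/\Delta_m$ be a constant close to one, and define $J$ like $J_m$ with $\Delta$ in place of $\Delta_m$. We claim that, whenever $L\to\infty$,
\begin{equation}\label{lcirc}
\Delta^2\ell^\circ(\Delta,L)\sim J\Psi(L/J).
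\end{equation}

a) The left side is the supremum of $\sum v_j$ subject to $I(v)\le L$ and $\sum(j/J)^{2s}v_j\le\sum v_j$. The step functions $t\mapsto v_{\lceil Jt\rceil}$ show that it is at most $J\Psi_s(L/J)$. Conversely, let $v_j$ be the average of the maximizer for $\Psi_s(L/J)$ over $(\frac{j-1}{J-1},\frac j{J-1}]$. The first constraint holds by Jensen's inequality. The second holds by Minkowski's inequality, because $j\le(J-1)t+1$ on that interval. Finally $\sum v_j=(J-1)\Psi_s(L/J)$, and $J\to\infty$.

For b) and c) we use that $I(\ell\theta^2)\le L$ implies, by Jensen's inequality,
\begin{equation}\label{jensen}
\ell\sum_{j\le J'}\theta_j^2\le J'H^{-1}(L/J')\qquad\text{for all integers }J'\ge1 .
\end{equation}

b) For $J'=\lceil J+\sqrt J\,\rceil$, every member of the class has $\sum_{j>J'}\theta_j^2\le e^{-2a\sqrt J}\Delta^2$. So \eqref{jensen} gives the upper bound in \eqref{lcirc}. The sequence with $\theta_j^2=\Delta^2/\lfloor J\rfloor$ for $j\le J$ and zeros elsewhere belongs to the class and gives the lower bound.

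c) For $J'=\lceil\sqrt L\,\rceil$, the tail beyond $J'$ is $o(\Delta^2)$, and the right side of \eqref{jensen} is $2L(1+o(1))$. The sequence $(\Delta,0,0,\ldots)$ belongs to the class since $R>1$, and it gives the lower bound.

This proves \eqref{lcirc}. For $\ell=\lfloor(1\pm\eps)\ell_m^*\rfloor$ we have $L(\ell)=L(\ell_m^*)+O(1)$, and Assumption~\ref{ass.time} holds. By \eqref{lcirc} and \eqref{delay} there is an $\eps'>0$ such that, for large $m$, $\rho_m\le\Delta_m/(1+\eps')$ for the larger value of $\ell$ and $\rho_m\ge\Delta_m/(1-\eps')$ for the smaller one. All three classes satisfy Assumption~\ref{ass.class}, so Theorems~\ref{thm.upper} and~\ref{thm.lower} give the assertion.
\end{proof}

\end{document}
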